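\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Simple Derivation of the Worst-case Redundancy\\ of Optimal Binary AIFV Codes with at Most Four Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary AIFV codes switch between two code trees and are decoded with a delay of at most two bits. For memoryless sources on finite alphabets, Hu, Yamamoto and Honda showed that the worst-case redundancy of the optimal codes is $1/2$, and determined it for each value $p_{\max}\ge 1/2$ of the largest source probability. We give a simpler proof, which uses neither Huffman trees nor the sibling property and computes no stationary distribution. The sorted alphabet is cut recursively, and the loss at each cut is charged to the symbol on its left. The same construction gives their bound $1/4$ for $p_{\max}<1/2$. Two counting arguments then give their value $1/m$ for codes with $m=3$ or $4$ trees.
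\end{abstract}

\section{Introduction}
Huffman codes are optimal among the uniquely decodable codes that use one code tree, yet their redundancy can be arbitrarily close to one bit. If the largest source probability is $p\ge\frac12$, the worst case is $2-p-h(p)$, where $h$ is the binary entropy function \cite{gallager}. The binary almost instantaneous fixed-to-variable length (AIFV) codes of Yamamoto, Tsuchihashi and Honda \cite{yth} do better by using two trees, in which symbols may also occupy internal nodes.

Hu, Yamamoto and Honda \cite{hyh} proved that the worst-case redundancy of optimal binary AIFV codes is $\frac12$. They found the exact worst case for each $p\ge\frac12$ and the upper bound $\frac14$ for $p<\frac12$. They also introduced AIFV-$m$ codes, which have $m$ trees, and obtained the value $\frac1m$ for $m\le4$. This was extended to $m=5$ in \cite{fiy}, and a counterexample for $m=12$ was reported in \cite{nuiy}.

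The proof in \cite{hyh} modifies a Huffman tree, controls its node weights through Gallager's sibling property, and solves a Markov chain for each code constructed. Tightness rests on an enumeration of the codes for three symbols. The lower bound $\frac1m$ comes from an analysis of the cycles of a transition graph, and the final inequalities for $m=3,4$ are read from plots. We know of no other proof of the two-tree results.

This paper proves all the redundancy theorems of \cite{hyh} more simply. There are three changes.
\begin{enumerate}
\item The trees are built from the top down. The cut after symbol $k$ loses at most a fixed multiple of its probability, and each position is cut once. This is the only estimate on general trees needed for the value $\frac12$ and for the exact formula. A short induction on the same trees gives $\frac14$.
\item One penalty for entering the second tree replaces the stationary probabilities. The upper bound and its tightness then reduce to the same three quantities.
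\item For $m$ trees, both bounds follow by counting output bits, and the plots are replaced by the concavity of $h$.
\end{enumerate}

Several ingredients are borrowed. Recursive cutting is due to Fano \cite{fano}, although our cutting rule differs from his. Bounding the loss of a cut by its imbalance is standard for weight-balanced trees and Fano codes \cite{rissanen,horibe,klmm,szewczyk}. Bounds that retain the smallest probability, as Lemma~\ref{lem:quarter} does, appear in \cite{klmm,szewczyk}. The penalty comes from the algorithms for optimal AIFV codes \cite{yth,gh}. From \cite{hyh} we keep the use of a master node at weight ratios above two, the second inequality in \eqref{eq:chords}, the shapes of the trees near their roots, and the extremal sources. No lemma of these papers is assumed.

Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:tree} the construction. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} is a brief conclusion.

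\section{Preliminaries}\label{sec:prelim}
A \emph{source} is memoryless, with symbols $1,\dots,K$, where $2\le K<\infty$, and probabilities $p_1\ge\dots\ge p_K>0$. Its entropy is $H$. We write $p=p_1=p_{\max}$ and $q=1-p$. Logarithms are binary.

\subsection{Binary AIFV codes and AIFV-$m$ codes}
We identify each node of a finite binary tree with the word that leads to it. In a \emph{code tree}, each symbol occupies its own node, and every leaf is occupied. An unoccupied node $v$ whose only child is $v0$ (resp.\ $v1$) is a \emph{slave-0} (resp.\ \emph{slave-1}) node. Occupied nodes are \emph{master nodes}. A leaf has \emph{degree} $0$. Any other master node $v$ must have $v0$ as its only child and must have a degree $d\ge1$, which means that $v0,\dots,v0^d$ are slave-0 nodes and $v0^{d+1}$ is not.

\begin{definition}[\cite{hyh}]
For $m\ge2$, a \emph{binary AIFV-$m$ code} consists of code trees $T_0,\dots,T_{m-1}$ in which all degrees are at most $m-1$, and such that $0^s$ is a slave-1 node of $T_s$ for $1\le s\le m-1$. The encoder starts in $T_0$. It outputs the node of the current symbol and moves to $T_d$, where $d$ is the degree of that node.
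\end{definition}

Binary AIFV codes are the case $m=2$. Their original definition also requires the root of $T_1$ to have two children. Our codes meet this requirement and our lower bounds do not use it, so the results hold under either convention.

The \emph{average code length} $L$ is the limiting expected number of bits per symbol. It equals $\sum_s\pi_sL_{T_s}$, where $L_{T_s}$ is the expected codeword length in $T_s$ and the long-run frequencies $\pi_s$ of the trees form a stationary distribution. The \emph{redundancy} $r_m$ of a source is the infimum of $L-H$ over all binary AIFV-$m$ codes. A \emph{worst-case redundancy} is a supremum of $r_m$ over sources.

\subsection{Penalized code length}
Fix a real number $c$, the \emph{penalty}. Let $T$ be a code tree, possibly for only part of the alphabet, in which symbol $x$ has depth $\ell_x$ and degree $d_x\in\{0,1\}$. The \emph{cost} of $x$ is $\ell_x+cd_x$, and we put
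\[
C(T)=\sum_x p_x(\ell_x+cd_x).
\]

\begin{lemma}\label{lem:penalty}
For a binary AIFV code, $L$ lies between $C(T_0)$ and $C(T_1)-c$.
\end{lemma}
\begin{proof}
In either tree, $\sum_xp_xd_x$ is the probability of moving to $T_1$. By stationarity, $\pi_0C(T_0)+\pi_1C(T_1)=L+c\pi_1$. Thus $L=\pi_0C(T_0)+\pi_1(C(T_1)-c)$.
\end{proof}

\subsection{Properties of entropy}
Since $3^{12}=531441>524288=2^{19}$, we have $\log3>\frac{19}{12}$, and so $h(\frac13)=\log3-\frac23>\frac{11}{12}$. The concavity and symmetry of $h$ give
\begin{equation}\label{eq:chords}
h(t)\ge\tfrac{11}{4}t\quad(0\le t\le\tfrac13),\qquad
h(t)\ge1-\tfrac14|1-2t|\quad(\tfrac13\le t\le\tfrac23).
\end{equation}

The \emph{weight} of a set $S$ of symbols is its total probability $w$, and we put $H(S)=\sum_{x\in S}p_x\log(w/p_x)$. If $S$ is partitioned into $A$ and $B$, and $B$ has weight $b$, then
\begin{equation}\label{eq:chain}
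H(S)=H(A)+H(B)+w\,h(b/w).
\end{equation}
In particular, $H=H(\{2,\dots,K\})+h(p)$.

\section{A top-down construction of code trees}\label{sec:tree}
A \emph{block} is a set $S=\{i,\dots,j\}$ of consecutive symbols. Let $w$ be its weight. For $i\le k<j$, the \emph{cut at $k$} divides it into $A=\{i,\dots,k\}$ and $B=\{k+1,\dots,j\}$, of weights $a$ and $b$.

\begin{procedure}[The tree $T(S)$]\label{proc}
If $i=j$, then $T(S)$ is a single leaf. Otherwise, cut $S$ at the least $k$ for which $b\le a+p_k$. (The value $k=j-1$ always qualifies.)
\begin{enumerate}
\item If $a\le2b$, \emph{branch}: take a new root, and attach $T(A)$ at $1$ and $T(B)$ at $0$.
\item If $a>2b$, \emph{hang}: put symbol $i$ at the root, and attach $T(B)$ at $00$.
\end{enumerate}
\end{procedure}

\begin{lemma}\label{lem:cut}
The chosen cut satisfies $|a-b|\le p_k$ and $b\le2a$. If $k>i$, then $a<2b$ and $3p_i<w$.
\end{lemma}
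\begin{proof}
The rule gives $b-a\le p_k\le a$. If $k=i$, then also $a-b<a=p_k$. Let $k>i$. The cut at $k-1$ was rejected, so $b+p_k>(a-p_k)+p_{k-1}\ge a$. Hence $a-b<p_k\le a/2$, and $a<2b$. The cut at $i$ was rejected too, so $w-p_i>2p_i$.
\end{proof}

Thus hanging occurs only when $A=\{i\}$, and the procedure places every symbol. The root of $T(B)$ is never a slave node, so hanging creates a master node of degree exactly $1$.

\begin{example}
For the source $(0.4,0.3,0.25,0.05)$, the procedure branches twice and then hangs. The codewords are $1$, $01$, $00$ and $0000$, and the third is a master node of degree $1$.
\end{example}

\section{Worst-case redundancy}\label{sec:results}
The results below contain Theorems 4--9 and Corollary 1 of \cite{hyh}.

\subsection{Optimal binary AIFV codes}
\begin{theorem}\label{thm:f}
Let $\frac12\le p<1$. The worst-case redundancy of optimal binary AIFV codes over sources with $p_{\max}=p$ is
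\[
f(p)=2-p-h(p)-p\max\Bigl\{1-p,\frac{p}{1+p}\Bigr\}
=\begin{cases}
p^2-2p+2-h(p), & p\le\frac{\sqrt5-1}{2},\\[4pt]
\dfrac{-2p^2+p+2}{1+p}-h(p), & p\ge\frac{\sqrt5-1}{2}.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:quarter}
Every source with $p_{\max}\le\frac23$ has $r_2<\frac14$.
\end{theorem}

\begin{corollary}\label{cor:half}
The worst-case redundancy of optimal binary AIFV codes over all sources equals $\frac12$.
\end{corollary}

\subsection{Optimal binary AIFV-$m$ codes}
\begin{theorem}\label{thm:runs}
For every $m\ge2$ and every source,
\begin{equation}\label{eq:runs}
\frac1m-H\;\le\;r_m\;\le\;\frac1m+\Bigl(m+1-\frac1m\Bigr)q-h(q).
\end{equation}
In particular, $r_m\to\frac1m$ as $p_{\max}\to1$ on any fixed alphabet, so the worst-case redundancy is at least $\frac1m$.
\end{theorem}

\begin{theorem}\label{thm:m}
For $m=3$ and $m=4$, the worst-case redundancy of optimal binary AIFV-$m$ codes equals $\frac1m$.
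\end{theorem}

\section{Proofs of Theorems \ref{thm:f}--\ref{thm:m}}\label{sec:proofs}
Define the \emph{excess} of a block by $E(S)=C(T(S))-H(S)$. It is zero for a single symbol. Branching adds $w$ to $C(T(A))+C(T(B))$, and hanging adds $ca+2b$. By Lemma~\ref{lem:cut}, $b/w$ lies in $[\frac13,\frac23]$ in the first case and below $\frac13$ in the second. Hence \eqref{eq:chords} and \eqref{eq:chain} give
\begin{equation}\label{eq:loss}
E(S)=E(A)+E(B)+\Delta,\qquad
\Delta\le\begin{cases}
\frac14|a-b| & \text{when branching},\\[2pt]
ca-\frac34b & \text{when hanging}.
\end{cases}
\end{equation}
We call $\Delta$ the \emph{loss} of the cut.

\begin{lemma}\label{lem:charge}
If $c\ge\frac14$, then $E(S)\le cw$ for every block $S$ of weight $w$.
\end{lemma}
\begin{proof}
A cut at $k$ loses at most $cp_k$, because $|a-b|\le p_k$ when branching and $a=p_k$ when hanging. The excess is the sum of the losses of all cuts made in building $T(S)$, and no position $k$ is cut twice.
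\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Take $c=\max\{q,\frac{p}{1+p}\}\in[\frac13,\frac12]$ and $g=1+q-cp$, so that $f(p)=g-h(p)$. Consider the three quantities
\[
\alpha=1+cq,\qquad \beta=c+2q,\qquad \gamma=1+q+cq .
\]
We have $\alpha-g=c-q$ and $\beta-g=(1+p)c-p$. By the choice of $c$, both differences are nonnegative and one of them is zero. Therefore
\begin{equation}\label{eq:balance}
\min\{\alpha,\beta\}=g=\gamma-c .
\end{equation}

\emph{Upper bound.} Let $B=\{2,\dots,K\}$. By Lemma~\ref{lem:charge}, $C(T(B))\le H(B)+cq$. Form the following three trees.
\begin{center}
\begin{tabular}{c|c|c|c|c}
tree & symbol $1$ at & $T(B)$ at & $C-C(T(B))$ & $C-H(B)$\\ \hline
$T_0'$ & leaf $1$ & $0$ & $1$ & $\le\alpha$\\
$T_0''$ & the root & $00$ & $cp+2q$ & $\le\beta$\\
$T_1$ & leaf $1$ & $01$ & $1+q$ & $\le\gamma$
\end{tabular}
\end{center}
Let $T_0$ be the cheaper of $T_0'$ and $T_0''$. Lemma~\ref{lem:penalty} and \eqref{eq:balance} give $L\le H(B)+g=H+f(p)$.

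\emph{Lower bound.} Take any binary AIFV code for the source $(p,q-\delta,\delta)$, where $0<\delta\le q/2$. In either tree, let $u$ and $v$ be the costs of symbols $1$ and $2$. Since $p\ge q$,
\[
pu+qv\ge(p-q)\min\{u,v\}+q(u+v).
\]
We bound the right side using only that symbol $3$ needs a node.
\begin{itemize}
\item In $T_0$, suppose that neither symbol $1$ nor symbol $2$ is at the root. They cannot both be leaves of depth $1$. So $\min\{u,v\}\ge1$ and $u+v\ge2+c$, which gives $pu+qv\ge\alpha$.
\item In $T_0$, suppose that one of them is at the root, with cost $c$. The other has depth at least $3$, or is at $00$ with symbol $3$ below it. Its cost is thus at least $2+c$, which gives $pu+qv\ge\beta$.
\item In $T_1$, node $0$ is a slave-1 node, so the root is unoccupied and every codeword begins with $1$ or $01$. The two depths sum to at least $3$. If they sum to $3$, the two symbols are not both leaves, since they would then occupy $1$ and $01$. So $\min\{u,v\}\ge1$ and $u+v\ge3+c$, which gives $pu+qv\ge\gamma$.
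\end{itemize}
Each tree has $C\ge(1-\delta/q)(pu+qv)$. Lemma~\ref{lem:penalty} and \eqref{eq:balance} therefore give $L\ge g-\gamma\delta/q$ for every code. As $\delta\to0$ we have $H\to h(p)$, so the worst case is at least $g-h(p)=f(p)$.
\end{proof}

The constant $\frac14$ needs a finer count of the same losses.

\begin{lemma}\label{lem:quarter}
Let $c=\frac12$. Every block $S=\{i,\dots,j\}$ of weight $w$ satisfies
\[
D(S):=4E(S)+2p_j\le\max\{w,\;3p_i-w\}.
\]
\end{lemma}
\begin{proof}
We use induction on the size of $S$. For a single symbol both sides equal $2w$. Otherwise, \eqref{eq:loss} gives
\[
D(S)=4\Delta+\bigl(D(A)-2p_k\bigr)+D(B).
\]

If $k>i$, the procedure branches and $3p_{k+1}\le3p_i<a+b$ by Lemma~\ref{lem:cut}. By induction, $D(A)$ and $D(B)$ are then both at most $\max\{a,b\}$. Hence
\[
D(S)\le|a-b|+2\max\{a,b\}-2p_k=w+2\bigl(|a-b|-p_k\bigr)\le w .
\]

If $k=i$, then $D(A)=2p_k$. Since $p_{k+1}\le\min\{a,b\}$ and $b\le2a$, induction gives $D(B)\le\max\{b,2p_{k+1}\}\le2\min\{a,b\}$. When branching, $D(S)\le|a-b|+2\min\{a,b\}=w$. When hanging, $D(S)\le(2a-3b)+2b=3p_i-w$.
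\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Let $c=\frac12$, let $S$ be the whole alphabet, and take $T_0=T(S)$. This tree branches at the root, because $p\le\frac23$. Form $T_1$ by attaching the heavier of its two subtrees at $1$ and the lighter at $01$. Then $C(T_1)\le C(T_0)+\frac12$, so Lemma~\ref{lem:penalty} gives
\begin{equation}\label{eq:root}
r_2\le C(T_0)-H=E(S).
\end{equation}
By Lemma~\ref{lem:quarter}, $4E(S)<\max\{1,3p-1\}=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
For $p\ge\frac12$ we have
\begin{equation}\label{eq:fbound}
f(p)\le2q+\frac{p}{1+p}-h(q)<\frac12+2q-h(q),
\end{equation}
and $h(q)\ge2q$ by concavity. Thus $f(p)<\frac12$, while $f(p)\to\frac12$ as $p\to1$. Theorem~\ref{thm:quarter} covers $p<\frac12$.
\end{proof}

\begin{remark}
The corollary does not need Lemma~\ref{lem:quarter}. For $p<\frac12$, \eqref{eq:root} and Lemma~\ref{lem:charge} already give $r_2\le\frac12$.
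\end{remark}

It remains to treat codes with more than two trees.

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
\emph{Lower bound.} A symbol produces no output only if it occupies the root. The root is not a leaf, so its degree $d$ then lies in $\{1,\dots,m-1\}$. In $T_s$ with $s\ge1$ we must have $d<s$, because $0^s$ is not a slave-0 node. The degrees of consecutive empty codewords therefore decrease strictly, and there are at most $m-1$ such codewords in a row. Any $m$ consecutive symbols produce at least one bit, so $L\ge\frac1m$.

\emph{Upper bound.} Let $B=\{2,\dots,K\}$. By Kraft's inequality, $B$ has a prefix code with lengths $\lceil\log(q/p_x)\rceil$. Contracting the nodes with one child gives a tree $P$ without slave nodes whose depths satisfy $\sum_{x\in B}p_x\ell_x\le H(B)+q$. Define the following trees.
\begin{itemize}
\item $T_0$ has symbol $1$ at the root, with degree $m-1$, and $P$ at $0^m$.
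\item For $2\le s\le m-1$, $T_s$ has symbol $1$ at the root, with degree $s-1$, and $P$ at $0^s1$.
\item $T_1$ has symbol $1$ at the leaf $1$, and $P$ at $01$.
\end{itemize}
A symbol $x\in B$ produces at most $m+\ell_x$ bits and returns the encoder to $T_0$. A maximal run of $n$ copies of symbol $1$ cycles through $T_0,T_{m-1},\dots,T_1$ and produces $\lfloor n/m\rfloor$ bits. Hence $L\le p/m+mq+H(B)+q$. Subtracting $H=H(B)+h(q)$ gives the upper bound.

On a fixed alphabet $H\to0$ as $q\to0$, so both bounds in \eqref{eq:runs} tend to $\frac1m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:m}]
By Theorem~\ref{thm:runs}, it is enough to show that $r_m\le\frac1m$ for every source. We have $r_m\le r_2$, since a binary AIFV code can be padded with trees that are never visited. Theorem~\ref{thm:quarter} thus settles the case $q\ge\frac13$. For $q<\frac13$ and $m\le4$, Theorem~\ref{thm:f}, \eqref{eq:fbound} and \eqref{eq:runs} give
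\[
r_m-\frac1m\le\varphi(q)-h(q),\qquad
\varphi(q)=\min\Bigl\{\frac14+2q,\;\frac{19}{4}q\Bigr\}.
\]
The function $\varphi$ is linear on $[0,\frac1{11}]$ and on $[\frac1{11},\frac13]$. As $h$ is concave, it suffices to check $\varphi\le h$ at the three endpoints. We have $\varphi(0)=h(0)$ and $\varphi(\frac13)=\frac{11}{12}<h(\frac13)$. Finally, $1.1^{10}>1+1+0.45+0.12>2.5$, so
\[
11\,h\bigl(\tfrac1{11}\bigr)=\log\bigl(11\cdot1.1^{10}\bigr)>\log27>\tfrac{19}{4}=11\,\varphi\bigl(\tfrac1{11}\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The worst-case redundancy of optimal binary AIFV codes, both overall and for each $p_{\max}\ge\frac12$, follows from one top-down construction in which each symbol pays for at most one cut. A finer count on the same trees gives the bound $\frac14$ for $p_{\max}\le\frac23$. Together with a count of the bits produced by runs, this gives the values $\frac13$ and $\frac14$ for three and four trees. Theorem~\ref{thm:runs} holds for every $m\ge2$, but the argument does not determine the worst case for $m\ge5$.

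\end{document}
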